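# Sharp limits on polynomial encodings for the linear regression of quantile function data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Béclin, Lafaye de Micheaux, Molinari and Ouimet (2024) regress one quantile function on another, with errors that are themselves quantile functions, after replacing each curve by a nondecreasing polynomial of degree $d$ in the normal quantile function. They treat $d=1$ and leave higher degrees open. This paper measures the worst-case cost of that replacement for odd $d$. First, every response can be replaced so that its largest admissible slopes on all predictors in the polynomial family change by a factor of at most $\Lambda_d$, the Lebesgue constant of interpolation at $(d+1)/2$ Chebyshev nodes. This factor is optimal for each $d$. Second, every measurable replacement rule, linear or not, either shrinks some slope by a fraction of order at least $1/d$ or makes a Wasserstein error of that order on cubic quantile functions. Third, consider a bounded class of curves whose derivative on the normal scale is $L$-Lipschitz. Among measurable rules that preserve the dispersive order, the least worst-case error on this class is asymptotic to $\pi^2L/(2d)$. An explicit additive rule attains this bound and leaves all regression coefficients unchanged.

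*Keywords and phrases:* Dispersive order, Korovkin's theorem, Lebesgue constant, lower bound, monotone polynomial, quantile function regression, saturation, Wasserstein distance.

## 1. Introduction

A lung CT scan contains millions of voxel intensities, and the effect of an asthma treatment can be studied through the change in their distribution. Béclin et al. (2024) summarize each scan by its quantile function and regress the post-treatment curve on the pre-treatment curve, building on the histogram regression of Verde and Irpino (2010). The error term of their model is itself a quantile function. This one-sided constraint drives the inference: the maximum likelihood estimator of the slope is the largest value that leaves every residual nondecreasing.

Before the model is fitted, each curve is projected onto the nondecreasing polynomials of degree $d$ in the normal quantile function. For $d=1$, the case they develop, the projection is additive. A linear relation between the original curves therefore passes to the projected ones. They propose $d>1$ as future work, motivated by the better approximation it offers. Already for $d=3$, however, the projection can turn a slope of one into a slope of zero. This raises the question of how well any other rule can do.

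The closest earlier results concern linear rules. Korovkin (1960) showed that positive linear polynomial operators on a bounded interval cannot approximate all quadratics with error $o(d^{-2})$. Berens and DeVore (1980) and Sidorov (2001) obtained related limits for linear operators that preserve shape. The nonlinear extension of Korovkin's theory by Gal and Niculescu (2020) concerns convergence rather than lower bounds. None of these results limits a general nonlinear rule, such as a constrained fit with a data-driven degree.

The present paper gives such limits. Theorem 3.1 finds the exact factor by which replacing a response must distort its slopes on predictors in the polynomial family. The factor grows like $(2/\pi)\log d$, whereas the ellipsoid theorem of John (1948) only gives a bound of order $\sqrt d$. Theorem 3.3 shows that no measurable rule can make both the slope attenuation and the error on cubic curves $o(1/d)$. Theorem 3.4 finds the sharp constant on a smoothness class when no attenuation is allowed.

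These questions differ from those of shape-preserving approximation with exponential weights (Maizlish, 2009; Leviatan and Lubinsky, 2012). There, the approximation of one monotone function must be monotone. In the regression model, a monotone difference between two functions must also remain monotone.

Section 2 fixes the notation, and Section 3 states the results. Section 4 applies them to the projection step, and Section 5 discusses their scope. The proofs are collected in Section 6.

## 2. Quantile function data and their encodings

### 2.1. The model

Let $\gamma$ be the standard normal law, with density $\phi$ and distribution function $\Phi$. A quantile function is written throughout as a function of the normal score $z=\Phi^{-1}(\text{level})$. The quantile functions with finite variance then form the cone $\mathcal Q$ of nondecreasing, left-continuous elements of $L^2(\gamma)$. The norm $\|\cdot\|$ of $L^2(\gamma)$ induces the 2-Wasserstein distance.

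Let $\mathcal Q_d\subset\mathcal Q$ consist of the polynomials of degree at most $d$. A nonconstant nondecreasing polynomial has odd degree, so it is assumed that
$$d=2m+1,\qquad k=m+1.$$
The derivatives of the members of $\mathcal Q_d$ form the cone $\mathcal P^+$ of nonnegative polynomials of degree at most $2m$.

With $\mu_q=\int q\,\mathrm d\gamma$, the model of Béclin et al. (2024) is
$$Q_{Y,i}=\beta_0+\beta_1\mu_{q_{x,i}}+\beta_2(q_{x,i}-\mu_{q_{x,i}})+E_i,\qquad E_i\in\mathcal Q. \tag{2.1}$$
For $Q,q\in\mathcal Q$ with $q$ nonconstant, the largest slope compatible with (2.1) is
$$b(Q,q)=\max\{\beta\ge0: Q-\beta q\in\mathcal Q\}.$$
On $\mathcal Q_1$, this is the ratio of the standard deviations. Their maximum likelihood estimator of $\beta_2$ is $\min_i b(Q_{Y,i},q_{x,i})$.

### 2.2. From quantile functions to polynomials

**Definition 2.1.** An *encoding of degree $d$* is a Borel map $T:\mathcal Q\to\mathcal Q_d$. It *attenuates by at most* $\delta\in[0,1]$ if, for all $Q,q\in\mathcal Q$,
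$$Q-q\in\mathcal Q\quad\Longrightarrow\quad TQ-(1-\delta)\,Tq\in\mathcal Q. \tag{2.2}$$
It is *order-preserving* if (2.2) holds with $\delta=0$. It is *additive* if
$$\mu_{Tq}=\mu_q,\qquad T(\alpha+\beta q+E)=\alpha+\beta\,Tq+TE$$
for all $\alpha\in\mathbb R$, $\beta\ge0$ and $q,E\in\mathcal Q$.

The relation $Q-q\in\mathcal Q$ is the dispersive order (Shaked and Shanthikumar, 2007). Preserving it only asks that a pair admitting slope one should still admit slope one after encoding. An additive encoding does more: it transforms (2.1) into the same model, with the same coefficients and with errors $TE_i$.

## 3. Limits of the regression model in degree $d$

### 3.1. Reproducing the slopes of a response

Suppose first that the predictors already belong to $\mathcal Q_d$, so that only the response needs to be replaced. Define
$$\Lambda_d=\frac1k\sum_{l=1}^{k}\frac{1}{\sin\{(2l-1)\pi/(2k)\}}=\frac2\pi\log d+O(1).$$
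This is the Lebesgue constant of interpolation at $k$ Chebyshev nodes (Ehlich and Zeller, 1966).

**Theorem 3.1 (Exact slope distortion).** *For every $Q\in\mathcal Q$, there exists $P\in\mathcal Q_d$ such that*
$$\Lambda_d^{-1}\,b(Q,q)\le b(P,q)\le\Lambda_d\,b(Q,q)\quad\text{for all nonconstant }q\in\mathcal Q_d. \tag{3.1}$$
*Moreover, there is a continuously differentiable $Q\in\mathcal Q$ for which no $P\in\mathcal Q_d$ satisfies (3.1) with a smaller constant.*

The upper bound rests on the following property of nonnegative polynomials.

**Proposition 3.2.** *Let $g$ be the pointwise maximum of a nonempty compact subset of $\mathcal P^+$. Then some $p\in\mathcal P^+$ satisfies $\Lambda_d^{-1}g\le p\le\Lambda_d\,g$ on $\mathbb R$.*

### 3.2. Preserving the model

Now let one encoding be applied to both sides of (2.1). For $a\in\mathbb R^3$, write $f_a(z)=a_0z+a_1z^2/2+a_2z^3/3$.

**Theorem 3.3 (Saturation).** *Let $\mathcal A$ be a nonempty bounded open subset of $\{a: a_0>0,\ a_1^2<4a_0a_2\}$. There is a constant $c_{\mathcal A}>0$ such that, for every $d$, every encoding $T$ of degree $d$ that attenuates by at most $\delta$ satisfies*
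$$\delta+\sup_{a\in\mathcal A}\|Tf_a-f_a\|\ge\frac{c_{\mathcal A}}{d}.$$

**Remark 3.1.** The curves $f_a$ already lie in $\mathcal Q_3$. The bound is therefore imposed by (2.2), and no smoothness assumption that admits these curves can remove it.

For $L,M>0$, let $\mathcal F(L,M)$ be the set of $f\in\mathcal Q$ such that $\|f\|\le M$ and $f'$ exists and is $L$-Lipschitz.

**Theorem 3.4 (Sharp constant).** *For fixed $L,M>0$, as $d\to\infty$,*
$$\inf_T\ \sup_{f\in\mathcal F(L,M)}\|Tf-f\|=\frac{\pi^2L}{2d}\,\{1+o(1)\},$$
*where the infimum runs over all order-preserving encodings of degree $d$. The additive encoding $T_d$ defined below attains this asymptotic value. Its error on the cubics of Theorem 3.3 is $O(1/d)$, so the order in that theorem is also sharp.*

To define $T_d$ for $m\ge2$, put $\Omega^2=(m-m^{2/3})/2$, $R=\log d$, and
$$u(z)=\frac1{\sqrt{2\pi\Omega}}\int_{-\Omega}^{\Omega}\cos\Big(\frac{\pi\xi}{2\Omega}\Big)e^{\mathrm i\xi z}\,\mathrm d\xi .$$
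The density $u^2$ is the classical kernel of Bohman (1960). Let $r_y$ be the orthogonal projection of $u(\cdot-y)$ onto the polynomials of degree at most $m$, in $L^2$ of the $\mathcal N(0,2)$ law. Then $T_df$ is the polynomial with
$$\mu_{T_df}=\mu_f,\qquad (T_df)'(z)=\int_{[-R,R)}r_y(z)^2\,\mathrm df(y). \tag{3.2}$$
For an empirical quantile function, the integral is a finite sum over its jumps.

## 4. Application to the projection step

Let $\Pi_d$ be the metric projection onto $\mathcal Q_d$. The map $\Pi_1f=\mu_f+z\int yf(y)\,\mathrm d\gamma(y)$ is additive, so the degree-one analysis of Béclin et al. (2024) suffers no attenuation.

For $d=3$, take $q(z)=z^3$ and $Q(z)=z^3+8\,\mathrm{sgn}(z)$, so that $b(Q,q)=1$. Put $\sigma=3+16\phi(0)$. The residual $Q-\sigma z$ is orthogonal to all quadratics, and its inner product with $z^3-3z$ is $6-16\phi(0)<0$. Every member of $\mathcal Q_3$ has a nonnegative cubic coefficient. Hence $\Pi_3Q=\sigma z$, and
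$$b(\Pi_3Q,\Pi_3q)=0.$$
One such pair would force the estimator $\min_i b(\Pi_3Q_{Y,i},\Pi_3q_{x,i})$ to vanish. Table 4.1 gives the best distortion factors that a different replacement of the response can guarantee.

*Table 4.1. Optimal slope distortion.*

| $d$ | 1 | 3 | 5 | 7 | 9 |
|---|---|---|---|---|---|
| $\Lambda_d$ | $1$ | $\sqrt2$ | $5/3$ | $1.848$ | $1.989$ |

Choosing a degree $d\le D$ separately for each scan, for instance by an information criterion, defines an encoding of degree $D$. Theorem 3.3 applies to it, with $D$ in place of $d$.

The rate $1/d$ comes from the polynomial family and not from the number of coefficients. Interpolate linearly at $d+1$ equally spaced points of $[-3\sqrt{\log d},3\sqrt{\log d}]$, extend by constants, and match the mean. This rule is also additive. The usual interpolation bound and the Gaussian tail bound show that its error on $\mathcal F(L,M)$ is $O(d^{-2}\log d)$.

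## 5. Discussion

The model (2.1) can be carried to polynomials of high degree, provided that the projection is replaced by a rule such as (3.2). The price is an error of order $1/d$, even on cubic curves. On $\mathcal F(L,M)$, nonlinear order-preserving rules improve neither this rate nor its leading constant.

The results are deterministic and concern the worst case. They do not supply an error distribution or confidence intervals for $d>1$, and $T_d$ has not been tuned for small degrees. The polynomial in Theorem 3.1 reproduces slopes but need not be close to $Q$ in Wasserstein distance. That theorem is informative only for responses with an absolutely continuous part, because a step function has slope zero on every polynomial predictor. The best constant in Theorem 3.3 remains undetermined.

## 6. Proofs of the results of Section 3

### 6.1. Slope distortion

The first lemma uses the Fourier expansion of a triangular sign matrix, an idea taken from Mathias (1993).

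**Lemma 6.1.** *Let $x_1<y_1<\dots<x_k<y_k$, and let positive weights $\lambda_j,\lambda_j'$ satisfy*
$$\sum_j\lambda_j\,p(x_j)=\sum_j\lambda_j'\,p(y_j)\quad\text{whenever }\deg p\le2m. \tag{6.1}$$
*If $g$ is the pointwise maximum of a nonempty compact subset of $\mathcal P^+$, then*
$$\sum_j\lambda_j'\,g(y_j)\le\Lambda_d^2\sum_j\lambda_j\,g(x_j).$$

*Proof.* Let $\ell_1,\dots,\ell_k$ be the Lagrange polynomials of the nodes $x_j$, and put $U_{ij}=(\lambda_i'/\lambda_j)^{1/2}\ell_j(y_i)$. Applying (6.1) to the products $\ell_j\ell_{j'}$ shows that $U$ is orthogonal.

Each member of $\mathcal P^+$ equals $|r|^2$ for a complex polynomial $r$ of degree at most $m$. Lagrange interpolation of $r$ gives
$$\{\lambda_i'\,g(y_i)\}^{1/2}\le\sum_j|U_{ij}|\,\{\lambda_j\,g(x_j)\}^{1/2}.$$
It remains to bound the operator norm of the matrix $(|U_{ij}|)$ by $\Lambda_d$.

Counting the nodes strictly between $x_j$ and $y_i$, one finds that $U_{ij}$ has the sign $(-1)^{i-j}s(i-j)$, where $s(n)=1$ for $n\ge0$ and $s(n)=-1$ for $n<0$. Put
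$$\theta_l=\frac{(2l-1)\pi}{k},\qquad c_l=\frac1k\sum_{n=0}^{k-1}e^{-\mathrm in\theta_l},\qquad\text{so that}\quad |c_l|=\frac1{k\sin(\theta_l/2)}.$$
Discrete Fourier inversion gives $s(n)=\sum_{l=1}^kc_le^{\mathrm in\theta_l}$ for $0\le n<k$. The identity extends to $-k<n<0$ because $e^{\mathrm ik\theta_l}=-1$. Therefore
$$(|U_{ij}|)=\sum_lc_l\,D_lUD_l^*,\qquad D_l=\mathrm{diag}\big(e^{\mathrm ij(\theta_l+\pi)}\big)_{j=1}^k .$$
Each $D_lUD_l^*$ is unitary, so the norm is at most $\sum_l|c_l|=\Lambda_d$. ∎

*Proof of Proposition 3.2.* For $n\ge1$, the function $g_n=\max(g,1/n)$ is positive, continuous and again the maximum of a compact subset of $\mathcal P^+$. Let $p$ minimize
$$e=\max_{[-n,n]}|1-p/g_n|$$
over the polynomials of degree at most $2m$. Trying a small positive constant shows that $e<1$.

Suppose that $e>0$. The functions $z^j/g_n$, $0\le j\le2m$, form a Haar system. By the alternation theorem (Cheney, 1966, Chapter 3), the error takes the values $\pm e$ alternately at $2m+2=2k$ points. After a reflection if necessary, these points are $x_1<y_1<\dots<x_k<y_k$, with
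$$p(x_j)=(1+e)g_n(x_j),\qquad p(y_j)=(1-e)g_n(y_j).$$
The divided difference at these points annihilates the polynomials of degree at most $2m$, and its coefficients alternate in sign. It thus provides weights as in (6.1). By Lemma 6.1,
$$(1+e)\sum_j\lambda_jg_n(x_j)=(1-e)\sum_j\lambda'_jg_n(y_j)\le(1-e)\Lambda_d^2\sum_j\lambda_jg_n(x_j).$$
Hence $(1+e)/(1-e)\le\Lambda_d^2$, which also holds when $e=0$.

Consequently, $p_n=p/\sqrt{1-e^2}$ lies between $\Lambda_d^{-1}g_n$ and $\Lambda_dg_n$ on $[-n,n]$. The $p_n$ are uniformly bounded on $[-1,1]$, and the limit of a convergent subsequence has the required properties. ∎

*Proof of Theorem 3.1.* Let $S$ be the set of $p\in\mathcal P^+$ with $p\le Q'$ almost everywhere. It is closed and contains zero. It is bounded because $\int_0^1p\le Q(1)-Q(0)$. Its pointwise maximum $g$ is the supremum of a countable subfamily, so $g\le Q'$ almost everywhere. For $q\in\mathcal Q_d$, one has $Q-\beta q\in\mathcal Q$ if and only if $\beta q'\in S$.

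Take $P'=p$, with $p$ from Proposition 3.2. If $\beta q'\in S$, then $\Lambda_d^{-1}\beta q'\le p$. If $\beta q'\le p$, then $\Lambda_d^{-1}\beta q'\le g$, so $\Lambda_d^{-1}\beta q'\in S$. This proves (3.1).

For sharpness, put $t_j=-\pi/2+(j-1/2)\pi/(2k)$ for $1\le j\le2k$. If $\deg p\le2m$, then $\tilde p(t)=p(\tan t)\cos^{2m}t$ is a trigonometric polynomial of degree less than $k$ in $2t$. Hence
$$\sum_{j=1}^k\tilde p(t_{2j-1})=\sum_{j=1}^k\tilde p(t_{2j}). \tag{6.2}$$
The functions
$$L_j(t)=\frac{\sin k(t-t_{2j-1})}{k\sin(t-t_{2j-1})},\qquad 1\le j\le k,$$
are homogeneous polynomials of degree $m$ in $(\cos t,\sin t)$. They satisfy $L_j(t_{2i-1})=\mathbf 1_{\{i=j\}}$ and $\sum_j|L_j(t_{2i})|=\Lambda_d$. Define $p_i\in\mathcal P^+$ by
$$\tilde p_i=\Big[\sum_j\mathrm{sgn}\{L_j(t_{2i})\}\,L_j\Big]^2 .$$
Then $\tilde p_i(t_{2j-1})=1$ for every $j$, and $\tilde p_i(t_{2i})=\Lambda_d^2$.

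Let $Q'=\max_ip_i$, and suppose that $P$ satisfies (3.1) with a constant $\Lambda$. Write $p=P'$. The choice $q'=p_i$ gives $p\ge p_i/\Lambda$, so $P$ is nonconstant. The choice $q=P$ then gives $p\le\Lambda Q'$. The left side of (6.2) is thus at most $k\Lambda$, and the right side is at least $k\Lambda_d^2/\Lambda$. Therefore $\Lambda\ge\Lambda_d$. ∎

### 6.2. Saturation

Let $H_j$ be the orthonormal Hermite polynomials of $\gamma$. The following standard facts are used.

- **(H1)** One has $H_j'=\sqrt j\,H_{j-1}$ and $H_{j-1}'=zH_{j-1}-\sqrt j\,H_j$. In particular, $\|P'\|\le\sqrt d\,\|P\|$ when $\deg P\le d$.
- **(H2)** One has $|H_j(z)|\le e^{z^2/4}$ (Indritz, 1961).
- **(H3)** One has $e^{\mathrm i\xi z}=e^{-\xi^2/2}\sum_j(\mathrm i\xi)^jH_j(z)/\sqrt{j!}$. The squared moduli of the coefficients are the Poisson probabilities with mean $\xi^2$.
- **(H4)** For real $t$, the zeros of $H_n-tH_{n-1}$ are real and carry a positive measure with the same moments as $\gamma$ up to order $2n-2$ (Shohat, 1937).

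Gaussian integration by parts gives, for the functions that occur below,
$$\Big|\int f'w\,\mathrm d\gamma\Big|\le\|f\|\,\|zw-w'\|. \tag{6.3}$$
For a continuous $g\ge0$ of polynomial growth, write $Kg=(Tf)'$, where $f(z)=\int_0^zg$. Condition (2.2) implies
$$0\le g\le\tilde g\quad\Longrightarrow\quad 0\le(1-\delta)Kg\le K\tilde g. \tag{6.4}$$

*Proof of Theorem 3.3.* The idea is that (6.4) forces $K$ to follow a small oscillation that is too rapid for a polynomial of degree $d$.

Let $\varepsilon=\sup_{\mathcal A}\|Tf_a-f_a\|$ and $g_a=f_a'$. One may assume that $\varepsilon\le1$ and $\delta\le1/2$. One may also assume that $d$ is large, since an encoding of degree $d$ is an encoding of every higher degree. All constants in this proof depend only on $\mathcal A$.

Fix a smooth probability density $\rho$ with compact support in $\mathcal A$. Fix $s>0$ such that $\mathcal A$ contains every vector within sup-distance $2s$ of that support. Put $\xi=\sqrt{2d}$, $\eta=s/(4d)$ and $g_{a,\theta}(z)=g_a(z)+\eta\cos(\xi z+\theta)$, and define
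$$I(\varphi)=\iint(Kg_{a,\varphi-\xi y})(y)\,\mathrm d\gamma(y)\,\rho(a)\,\mathrm da,\qquad J=\frac1{2\pi}\int_0^{2\pi}I(\varphi)\cos\varphi\,\mathrm d\varphi .$$

The substitution $\theta=\varphi-\xi y$ shows that $J$ is an average of the quantities $\int Kg_{a,\theta}(y)\cos(\xi y+\theta)\,\mathrm d\gamma(y)$. By (6.4) and (H1),
$$\|Kg_{a,\theta}\|\le2\|K(g_a+\eta)\|\le C\sqrt d .$$
By (H3), the projection of $e^{\mathrm i\xi z}$ onto the polynomials of degree less than $d$ has squared norm $\mathsf P\{\mathrm{Poisson}(2d)<d\}\le(2/e)^d$. Therefore
$$|J|\le C\sqrt d\,(2/e)^{d/2}. \tag{6.5}$$

For a lower bound on $J$, consider the quadratic function of $z$ given by
$$\Delta_y(z)=\frac{s(z-y)^2}{1+y^2}+\eta\min\Big(2,\frac{1+y^2}{8}\Big).$$
Since $\eta\xi^2=s/2$, the arithmetic–geometric mean inequality gives $\min(2\eta,\eta\xi|z-y|)\le\Delta_y(z)$. Thus
$$g_a+\eta\cos\varphi-\Delta_y\ \le\ g_{a,\varphi-\xi y}\ \le\ g_a+\eta\cos\varphi+\Delta_y. \tag{6.6}$$
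For fixed $\varphi$, the outer functions equal $g_{a+\nu_\pm(y)}$, where the vectors $\nu_\pm(y)$ have sup-norm at most $2s$. These vectors are Lipschitz in $y$, uniformly in $d$ and $\varphi$. A translation in $a$ gives
$$\begin{aligned}
&\iint\big(Kg_{a+\nu_\pm(y)}-g_{a+\nu_\pm(y)}\big)(y)\,\mathrm d\gamma(y)\,\rho(a)\,\mathrm da\\
&\qquad=\int_{\mathcal A}\int(Tf_a-f_a)'(y)\,\rho\{a-\nu_\pm(y)\}\,\mathrm d\gamma(y)\,\mathrm da .
\end{aligned}$$
By (6.3), the absolute value of this expression is at most $C\varepsilon$.

Moreover, $\int\Delta_y(y)\,\mathrm d\gamma(y)\le\eta/4$. With $\bar g=\iint g_a\,\mathrm d\gamma\,\rho(a)\,\mathrm da$, it follows from (6.4) and (6.6) that
$$|I(\varphi)-\bar g-\eta\cos\varphi|\le\eta/4+C(\varepsilon+\delta).$$
Hence $J\ge\eta/4-C(\varepsilon+\delta)$. Since $\eta=s/(4d)$, comparison with (6.5) proves the theorem. ∎

### 6.3. The sharp constant

The lower bound requires two lemmas. The first replaces linearity by an average of derivatives, a device that goes back to Lindenstrauss (1964).

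**Lemma 6.2.** *Let $T$ be order-preserving, and let $v:\mathbb R\to[0,h]$ be continuous. Let $\omega_0,\omega_1,\omega_2$ be linear functionals on the continuous functions of polynomial growth, with*
$$\omega_0(p)+t\,\omega_1(p)+t^2\omega_2(p)>0,\qquad t\in[0,h],\quad p\in\mathcal P^+\setminus\{0\}. \tag{6.7}$$
*Let $B\subset\mathbb R^3$ be an open box with half-sides $r_0,r_1,r_2$, such that $a_0+a_1t+a_2t^2>0$ for all $a\in B$ and $t\in[0,h]$. Put $G_a=a_0+a_1v+a_2v^2$. If $|\omega_i(KG_a-G_a)|\le\varepsilon_i$ for all $a\in B$ and each $i$, then*
$$-\sum_{i=0}^2\omega_i(v^i)\le\sum_{i=0}^2\frac{\varepsilon_i}{r_i}.$$

*Proof.* Fix a closed box $B'\subset B$ with half-sides $r_i'$. Consider the vectors $l=(1,l_1,l_2)$ such that $\sum_il_i\omega_i>0$ on $\mathcal P^+\setminus\{0\}$ and $\langle a,l\rangle>0$ on $B'$. They form a convex planar set, which is open by compactness and contains the arc $\{(1,t,t^2):t\in[0,h]\}$. It therefore contains a convex polygon that contains this arc.

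Let $l^1,\dots,l^n$ be the vertices of the polygon. Barycentric coordinates in a triangulation give continuous functions $\psi_j\ge0$ with $(1,v,v^2)=\sum_j\psi_jl^j$. In particular, $\sum_j\psi_j=1$ and $G_a=\sum_jc_j(a)\psi_j$, where $c_j(a)=\langle a,l^j\rangle$.

Take a smooth probability density $\zeta$ supported in $[1,2]^n$. For $\eta>0$ and $c\in(0,\infty)^n$, define
$$\Psi_\eta(c)=\int K\Big(\sum_j(c_j+\eta x_j)\psi_j\Big)\zeta(x)\,\mathrm dx .$$
By (6.4) with $\delta=0$, the integrand is locally bounded and nondecreasing in each $c_j$. Hence $\Psi_\eta$ is smooth and $\partial_j\Psi_\eta\in\mathcal P^+$. The vector field with components $F_i(a)=\omega_i\{\Psi_\eta(c(a))-G_a\}$ satisfies
$$\operatorname{div}F=\sum_j\Big(\sum_il^j_i\omega_i\Big)(\partial_j\Psi_\eta)-\sum_i\omega_i(v^i)\ge-\sum_i\omega_i(v^i).$$
By the divergence theorem, $-\sum_i\omega_i(v^i)\le\sum_iA_i/r_i'$. Here $A_i$ is the average of $|F_i|$ over the two faces of $B'$ orthogonal to the $i$th axis.

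Finally,
$$K(G_a+\eta)\le\Psi_\eta(c(a))\le K(G_a+2\eta).$$
As $\eta\downarrow0$, the outer terms decrease to the same polynomial. For small $\eta$, the hypothesis applies to $G_a+\eta=G_{a+(\eta,0,0)}$. Thus $F_i$ stays uniformly bounded on $B'$, and $\lim|F_i(a)|\le\varepsilon_i$ for every $a\in B'$. Apply dominated convergence, and then let $B'$ increase to $B$. ∎

The second lemma limits how sharply a member of $\mathcal P^+$ can concentrate. Write $\gamma_\tau$ for the $\mathcal N(0,\tau^2)$ law.

**Lemma 6.3.** *For every $c\in(0,\pi^2)$, there is $\tau^2<2$ with the following property. Given $\chi\in C_c^\infty(\mathbb R)$ and a bounded set $Y\subset\mathbb R$, for all large $d$,*
$$\int\chi^2\{(z-y)^2-c/d\}\,p\,\mathrm d\gamma\ge-d^{-2}\int p\,\mathrm d\gamma_\tau,\qquad y\in Y,\quad p\in\mathcal P^+ .$$

*Proof.* Write $(H_{n-1},H_n)=\varrho\,(\cos\theta,\sin\theta)$, with $\varrho>0$ and $\theta$ continuous. By (H1), $\theta'=\sqrt n-z\sin\theta\cos\theta$. Put $\kappa=\pi/(2\sqrt n+|y|+2)$. On $[y-\kappa,y+\kappa]$, the range of $\theta$ has length less than $\pi$. Some polynomial $H_n-tH_{n-1}$ therefore has no zero in this interval. By (H4), every polynomial $p\ge0$ of degree at most $2n-4$ satisfies
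$$\int(z-y)^2p\,\mathrm d\gamma\ge\kappa^2\int p\,\mathrm d\gamma. \tag{6.8}$$

Choose $\sigma^2<\tau^2<2$ with $\pi^2\sigma^2/2>c$, and $\alpha>0$ with $4\alpha<\sigma^{-2}-\tau^{-2}$. Define $\tilde\chi\in C_c^\infty$ by $\tilde\chi=\chi\,(\mathrm d\gamma/\mathrm d\gamma_\sigma)^{1/2}$. Expand the Schwartz function $\tilde\chi e^{-\alpha z^2}$ in the Hermite functions $H_j(2\sqrt\alpha z)e^{-\alpha z^2}$. Its coefficients decrease faster than any power of $j$. By (H2), for large $d$ there is a polynomial $s$ of degree at most $\sqrt d$ with
$$|s^2-\tilde\chi^2|\le d^{-3}e^{2\alpha z^2}.$$

Apply (6.8), rescaled by $\sigma$, to $ps^2$ with $n=m+\lfloor\sqrt d\rfloor+2$. The resulting constant is asymptotic to $\pi^2\sigma^2/(2d)$, uniformly over $y\in Y$. So, for large $d$,
$$\int\{(z-y)^2-c/d\}\,ps^2\,\mathrm d\gamma_\sigma\ge0 .$$
By the choice of $\alpha$, replacing $s^2$ with $\tilde\chi^2$ changes this integral by at most $Cd^{-3}\int p\,\mathrm d\gamma_\tau$. ∎

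*Proof of Theorem 3.4.* *Lower bound.* Let $T$ be order-preserving of degree $d$, with worst-case error $\varepsilon_d$ on $\mathcal F(L,M)$. Fix a small $h>0$, and let $v(z)=\mathrm{dist}(z,2h\mathbb Z)$. Let $B$ have center $(M/2,0,0)$ and half-sides
$$r_0=M/4,\qquad r_1=L-2\sqrt h,\qquad r_2=1/\sqrt h .$$
For $a\in B$, the function $G_a$ is $L$-Lipschitz and satisfies $0<G_a<M$. Hence $z\mapsto\int_0^zG_a$ belongs to $\mathcal F(L,M)$.

Fix $c\in(0,\pi^2)$, with $\tau$ as in Lemma 6.3. Choose smooth functions $\chi_1,\dots,\chi_N$ with values in $[0,1]$, compactly supported in distinct intervals of the form $(jh,(j+1)h)$. Put $w=\sum_j\chi_j^2$, and define
$$\begin{gathered}
\omega_0(p)=\int\Big(v^2-\frac{cw}{d}\Big)p\,\mathrm d\gamma+\frac{N+1}{d^2}\int p\,\mathrm d\gamma_\tau,\\
\omega_1(p)=-2\int vp\,\mathrm d\gamma,\qquad\omega_2(p)=\int p\,\mathrm d\gamma .
\end{gathered}$$
Let $t\in[0,h]$. On each of the chosen intervals, $(v(z)-t)^2=(z-y)^2$ for a point $y$ of its closure. Since $w\le1$, summing Lemma 6.3 over the $\chi_j$ proves (6.7) for large $d$.

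By (6.3), Lemma 6.2 applies with the error bounds $\{2h+h^2+o(1)\}\varepsilon_d$, $2(1+h)\varepsilon_d$ and $\varepsilon_d$ for $\omega_0$, $\omega_1$ and $\omega_2$, respectively. The term involving $\gamma_\tau$ is covered because $z\,\mathrm d\gamma_\tau/\mathrm d\gamma\in L^2(\gamma)$ when $\tau^2<2$. The integrals of $v^2$ cancel in $\sum_i\omega_i(v^i)$, which leaves
$$\frac cd\int w\,\mathrm d\gamma-\frac{N+1}{d^2}\le\varepsilon_d\left[\frac{4\{2h+h^2+o(1)\}}{M}+\frac{2(1+h)}{L-2\sqrt h}+\sqrt h\right].$$
The term $o(1)$ does not depend on $T$. Let $d\to\infty$, then $\int w\,\mathrm d\gamma\to1$ and $c\to\pi^2$, and finally $h\to0$. This gives $\liminf d\,\varepsilon_d\ge\pi^2L/2$.

*Upper bound.* By (3.2), $T_d$ is an additive encoding of degree $d$, and hence is order-preserving. Parseval's identity gives
$$\int u^2=1,\qquad\int t^2u(t)^2\,\mathrm dt=\frac{\pi^2}{4\Omega^2}=\frac{\pi^2+o(1)}{d}.$$
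The explicit formula $u(t)=\sqrt{8\pi\Omega}\,\cos(\Omega t)/(\pi^2-4\Omega^2t^2)$ shows that $\int_{|t|>1}u^2=O(d^{-3/2})$.

By (H3), the squared moduli of the coefficients of $e^{\mathrm i\xi z}$ in the basis $H_j(z/\sqrt2)$ are Poisson probabilities with mean $2\xi^2$. For $|\xi|\le\Omega$, this mean is at most $m-m^{2/3}$. By the Chernoff bound, the sum of the moduli over $j>m$ then decreases faster than any power of $d$. Together with (H2) and $|u|\le\sqrt\Omega$, this gives, for large $d$,
$$|r_y(z)^2-u(z-y)^2|\le d^{-2}e^{z^2/4},\qquad y,z\in\mathbb R. \tag{6.9}$$

The members of $\mathcal F(L,M)$ and the cubics $f_a$, $a\in\mathcal A$, satisfy a uniform bound $|f(z)|\le C(1+|z|^3)$. The following estimates are uniform over these functions. Let $f_R$ be the continuous function that equals $f$ on $[-R,R]$ and is constant on each side of this interval. Then
$$(f_R*u^2)'(z)=\int_{-R}^Ru(z-y)^2\,\mathrm df(y).$$
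The function $z\mapsto\int_0^ze^{y^2/4}\,\mathrm dy$ belongs to $L^2(\gamma)$. By (6.9), $T_df$ therefore differs from $f_R*u^2$ by a constant plus a function of norm $O(d^{-2}R^3)$.

In the convolution $f_R*u^2-f$, the range $|t|>1$ contributes $O(d^{-3/2}R^3)$ to the norm. For $|t|\le1$, the Gaussian tail bound gives $\|(f_R-f)(\cdot-t)\|=o(1/d)$. Matching the means is the optimal choice of additive constant, so
$$\|T_df-f\|\le\Big\|\int_{-1}^1\{f(\cdot-t)-f\}\,u(t)^2\,\mathrm dt\Big\|+o(1/d).$$
The linear term of the Taylor expansion integrates to zero, because $u^2$ is even. For $f\in\mathcal F(L,M)$, the last norm is thus at most $(L/2)\int t^2u^2=\{\pi^2L+o(1)\}/(2d)$. For the cubics, it is at most $\tfrac12\|f_a''\|\int t^2u^2=O(1/d)$. ∎
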